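# Lower bounds for the mean relative absolute error of kernel estimators of a Poisson intensity, and intensities that attain them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded Poisson intensity on an interval is estimated, up to a multiplicative constant, by the Parzen–Rosenblatt estimator without boundary correction. The expected number of points is $n$, and the bandwidth may depend on the observed count and on the true intensity. The kernel is even, bounded, compactly supported and of order $\nu$, and its Fourier transform is below 1 away from the origin. For $\nu\ge6$ the mean relative absolute error is at least of order $n^{-(5\nu-4)/(11\nu-8)}$, even if the normalized intensity is chosen for the given $n$ under a fixed upper bound. For a fixed intensity and $\nu\ge4$ it is of larger order than $n^{-(3\nu-2)/(7\nu-4)}$. Thus the exponents stay below $5/11$ and $3/7$. These bounds, and their versions for smaller $\nu$, are sharp for non-negative kernels and for the higher-order kernels obtained from them by twicing. For a non-negative Lipschitz kernel that is positive at the origin, every fixed intensity has error at least $cn^{-1/3}$ for infinitely many $n$.

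## 1. Introduction and problem statement

Non-homogeneous Poisson processes describe arrivals of customers, failures of equipment and many other flows of events. Often one realization is available and only the shape of the intensity is needed.

Kitaeva, Kolupaev, Stepanova and Zhukovskiy [1] estimate this shape by a kernel estimator. For a kernel of order $\nu$, their expansion at an interior point gives a root mean-square error of order $n^{-\nu/(2\nu+1)}$, so the exponent approaches $1/2$ as $\nu$ grows. Their simulation uses a different criterion, the mean relative absolute error (MRAE). With the Epanechnikov kernel it falls from 10.3% for 500 points to 2.8% for 20000 points. We ask how small this error can be with the best bandwidth and the most favourable intensity.

The closest earlier results concern the unweighted $L_1$ error of density estimators. Devroye and Penrod [2] proved an asymptotic lower bound of order $n^{-2/5}$ for every density and non-negative kernels. Devroye [3] proved a bound of order $n^{-1/2}$ over all densities, kernels and bandwidths. Jumps of a density are known to slow the convergence [4, 5], but in the $L_1$ and $L_2$ errors the effect disappears if the density vanishes smoothly at the ends of its support. Recent finite-sample bounds [6] and results for intensities [7] also concern unweighted errors.

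For the relative error the ends of the interval matter at every intensity. A small bias forces the intensity to be small near the ends, and there the relative noise is large. This conflict produces the exponents below. The case $\nu=2$ of Theorem 1 is a simple analogue of [2]; we know of no earlier version of the other bounds.

We rescale the interval to $[0,1]$. Let $t_1,\dots,t_N$ be a Poisson process with intensity $nS$, where $S$ is a bounded probability density, positive almost everywhere on $[0,1]$ and zero outside. With $K_h(u)=K(u/h)/h$, the estimator of [1] is

$$S_N(t)=\frac1N\sum_{i=1}^N K_{h_N}(t-t_i),\qquad S_0=0 .$$

No formula for the MRAE is given in [1]. We use the natural one and minimize it over the bandwidths:

$$M_n(S)=\inf_{(h_k)}\ \mathsf E\int_0^1\frac{|S_N(t)-S(t)|}{S(t)}\,dt. \tag{1}$$

The numbers $h_k>0$ may depend on $n$ and $S$.

Throughout, $K$ is even, bounded, zero outside $[-1,1]$, and $\int K=1$. It has order $\nu=2m$: its moments of orders $1,\dots,\nu-1$ vanish and that of order $\nu$ does not. We also assume that its Fourier transform satisfies $\hat K(\omega)<1$ for $\omega\ne0$. It follows that

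$$1-\hat K(\omega)\asymp\min(\omega^\nu,1). \tag{2}$$

For non-negative kernels the last assumption is automatic and $\nu=2$. A kernel whose transform exceeds 1 somewhere is inadmissible for the mean integrated square error [8].

We shall use two rates, $\rho_n$ for an intensity that may change with $n$ and $r_n$ for a fixed one.

| order | $\rho_n$ | $r_n$ |
|---|---|---|
| $\nu=2$ | $n^{-2/5}$ | $n^{-2/5}(\ln n)^{1/5}$ |
| $\nu=4$ | $n^{-4/9}(\ln n)^{1/3}$ | $n^{-5/12}$ |
| $\nu\ge6$ | $n^{-(5\nu-4)/(11\nu-8)}$ | $n^{-(3\nu-2)/(7\nu-4)}$ |

Put $\theta=m/(2m-1)$. Then

$$\rho_n^{4+3\theta}=n^{-2-\theta}(\ln n)^{2\cdot\mathbf 1\{m=2\}}\quad(m\ge2),\qquad r_n^{2+3\theta}=n^{-1-\theta}(\ln n)^{\mathbf 1\{m=1\}}\quad(m\ge1). \tag{3}$$

## 2. Lower bounds for the mean relative absolute error

Let $S\le H$. Positive constants $c,C$ depend only on $K$ and $H$ unless we say otherwise.

Denote by $\varepsilon_k(S,h)$ the expectation in (1) given $N=k$, with bandwidth $h$. Given $N=k$, the points are independent with density $S$. For large $n$ we have $\mathsf P(n/2\le N\le2n)\ge1/2$, so

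$$M_n(S)\ge\tfrac12\min_{n/2\le k\le2n}\ \inf_{h>0}\varepsilon_k(S,h). \tag{4}$$

Denote

$$B(h)=\int_0^1\frac{|K_h*S-S|}{S}\,dt,\qquad p_h(t)=\int_{t-h}^{t+h}S .$$

**Lemma 1 (bias and noise).** *For all $h>0$ we have $\varepsilon_k(S,h)\ge B(h)\ge c\min(h^\nu,1)$. If $h\le1/(4H)$, then, with an absolute constant $c_*$,*

$$\varepsilon_k(S,h)\ge c_*\int_0^1(1+kp_h(t))^{-1/2}dt\ge c_*(1+2kh)^{-1/2}. \tag{5}$$

*Proof.* The inequality $\varepsilon_k\ge B$ is Jensen's. Next,

$$H^2B(h)\ge\int S\,(S-K_h*S)=\frac1{2\pi}\int(1-\hat K(h\omega))|\hat S(\omega)|^2d\omega .$$

Since $\int S^2\ge1$ and $|\hat S|\le1$, we have $(2\pi)^{-1}\int_{|\omega|>\pi/2}|\hat S|^2\ge1/2$. Now apply (2).

For (5), fix $t$ and put $Y_i=K_h(t-t_i)$. Then $\mathsf P(Y_i\ne0)\le p_h(t)\le1/2$. If $|\mathsf EY_1|<S(t)/2$, the expected relative error at $t$ is at least $1/2$.

Otherwise let $W_i=Y_i-Y_i'$, where the $Y_i'$ are independent copies, and let $Z$ be the number of non-zero $W_i$. Note that $\mathsf E|W_1|\ge2\mathsf P(Y_1=0)\mathsf E|Y_1|\ge S(t)/2$. The inequalities of Khintchine, Cauchy–Schwarz and Jensen give

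$$\mathsf E|S_k(t)-S(t)|\ge\frac1{2k}\mathsf E\Big|\sum W_i\Big|\ge\frac1{2\sqrt2\,k}\,\mathsf E\frac{\sum|W_i|}{\sqrt{Z\vee1}}\ge\frac{\mathsf E|W_1|}{2\sqrt2\,\sqrt{1+2kp_h(t)}} .$$

This proves the first inequality in (5). The second follows from Jensen's inequality and $\int p_h\le2h$. ∎

The next lemma is the classical Wiener–Hopf factorization [9, 10] in the form we need. Write $\delta$ for the unit mass at zero, $1_+$ for the indicator of $[0,\infty)$, and $\check\mu$ for the reflection of a measure $\mu$.

**Lemma 2 (factorization).** *There are signed measures $\Gamma$ and $R$ on $[0,\infty)$ such that*

$$\delta-K=\check\Gamma*\Gamma,\qquad\Gamma*R=\delta,\qquad R=R_0+P(x)1_+(x)\,dx .$$

*Here $\Gamma$ has total mass zero, $|\Gamma|$ and $|R_0|$ have finite exponential moments, and $R-\delta$ is absolutely continuous. The polynomial $P$ has degree $m-1$ and a positive leading coefficient.*

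*Proof.* The function $q(z)=(1-\hat K(z))(1+z^{-2})^m$ is entire, even and positive on the real axis. It tends to 1 at infinity in horizontal strips. Hence in a narrow strip $\ln q$ is holomorphic and is $O(|\hat K(z)|+(1+|z|)^{-2})$, so its $L_2$ norms on horizontal lines are bounded. By the Paley–Wiener theorem, $\ln q=\hat\ell$, where $\ell$ is real and even and $e^{c|x|}\ell\in L_1$.

Let $G$ be the convolution exponential of $-\ell1_+$. Its inverse $G^{-1}$ is that of $\ell1_+$. The measure $\Delta=\delta-e^{-x}1_+dx$ has inverse $\delta+1_+dx$, and $|\hat\Delta|^2=(1+\omega^{-2})^{-1}$. Put

$$\Gamma=G^{-1}*\Delta^{*m},\qquad R=G*(\delta+1_+dx)^{*m}.$$

Then $|\hat\Gamma|^2=1-\hat K$ and $\Gamma*R=\delta$. Finally, $(\delta+1_+dx)^{*m}=\delta+P_01_+dx$, where $P_0$ is a polynomial with leading term $x^{m-1}/(m-1)!$. The measure $G$ has an exponential moment and positive total mass, so $P=G*P_0$ has the stated properties. ∎

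Put $U=R*1_+$, that is, $U(x)=R([0,x])$. This function vanishes for $x<0$ and is continuous on $[0,\infty)$. There it equals a polynomial of degree $m$ with positive leading coefficient, up to an error $O(e^{-cx})$. Since $(\delta-K)*U=\check\Gamma*1_+$,

$$U=K*U\quad\text{on }(0,\infty). \tag{6}$$

Fix a smooth function $\chi$ with $0\le\chi\le1$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For $A\ge8$ put $\chi_A(x)=\chi(x/A)$. Suppose that on $[A/2,3A]$ a function $w$ is bounded by $D$ and differs from a polynomial of degree at most $m$ by at most $DA^{-\nu}$. The $j$-th derivative of that polynomial is then $O(DA^{-j})$ there. Taylor's formula and the vanishing moments of $K$ give

$$|(\delta-K)*(\chi_Aw)|\le CDA^{-\nu}\quad\text{on }[A-1,2A+1]. \tag{7}$$

**Lemma 3 (a small error forces a small intensity near the ends).** *There are $\varepsilon_0,c_0>0$, depending on $K$ and $H$, with the following property. If $\varepsilon=\varepsilon_k(S,h)\le\varepsilon_0$, then*

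$$\frac c{k\varepsilon^2}\le h\le C\varepsilon^{1/\nu}\le\frac1{4H},\qquad A:=c_0\Big(\frac h\varepsilon\Big)^{1/(\nu-1)}\le\frac1{2h}. \tag{8}$$

*If also $A\ge8$, then*

$$\int_0^{hy}S\le Chy^{m+1}A^{-m},\qquad1\le y\le A/4. \tag{9}$$

*Proof.* Lemma 1 gives (8) for small $\varepsilon_0$ and small $c_0\le1$. Put $V(x)=S(hx)/H$. Then $0\le V\le1$ and

$$\int_0^{2A}|V-K*V|\le B(h)/h\le A^{1-\nu}.$$

We test this inequality against a Green function of the half-line. Let $\psi$ be the indicator of $[0,y]$, and put $u(x)=U(y-x)\psi(x)$ and $w=R*u$. On $(0,\infty)$ we have $u=\check R*\psi$. The value of $\check\Gamma*u$ at $x$ involves $u$ only on $[x,\infty)$. Therefore

$$(\delta-K)*w=\check\Gamma*u=\psi\quad\text{on }(0,\infty).$$

The function $w$ vanishes on the negative axis. Since $|u|\le Cy^m$, we have $|w|\le D:=Cy^{m+1}A^{m-1}$ on $[0,3A]$. On $[A/2,3A]$ it equals the polynomial $P*u$ up to $O(y^me^{-cA})$, so (7) applies.

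Thus $(\delta-K)*(\chi_Aw)$ equals $\psi$ on $(0,A-1)$, is $O(DA^{-\nu})$ on $[A-1,2A+1]$, and vanishes further to the right. As $K$ is even and $V$ vanishes on the negative axis,

$$\int V\psi=\int\chi_Aw\,(V-K*V)+O(DA^{1-\nu})=O(DA^{1-\nu})=O(y^{m+1}A^{-m}).$$

This is (9). ∎

**Theorem 1 (the bound uniform in the intensity).** *For every $H\ge1$ there are $c>0$ and $n_0$, depending only on $K$ and $H$, such that*

$$M_n(S)\ge c\rho_n\qquad\text{for all }n\ge n_0\text{ and all }S\le H .$$

*Proof.* By (4) it suffices to show that $\varepsilon=\varepsilon_k(S,h)\ge c\rho_k$ for large $k$. We may assume $\varepsilon\le k^{-3/8}$. Then (8) gives $h/\varepsilon\ge ck^{1/8}$, and hence $\ln A\ge c\ln k$.

For $\nu=2$ the two bounds on $h$ in (8) already give $\varepsilon\ge ck^{-2/5}$.

Let $m\ge2$, and let $y$ run over the powers of two in $[2,A/8]$. By (9), the average of $p_h$ over $[hy/2,hy]$ is at most $Ch(y/A)^m$. Applying Jensen's inequality on each of these intervals in (5), we get

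$$\varepsilon\ge c\sum_y hy\,\big(1+kh(y/A)^m\big)^{-1/2}.$$

If $khA^{-m}\le1$, the term $y=2$ gives $\varepsilon\ge ch$, which is impossible for large $k$. So $khA^{-m}>1$ and

$$\varepsilon^2\ge c\,\frac hk\,A^m\Big(\sum_yy^{1-m/2}\Big)^2 .$$

The sum is at least $c\ln k$ for $m=2$, and at least $c$ for $m\ge3$. Substituting $A^m=c(h/\varepsilon)^\theta$ and $h\ge c/(k\varepsilon^2)$, and using (3), we obtain $\varepsilon^{4+3\theta}\ge c\rho_k^{4+3\theta}$. ∎

**Theorem 2 (a fixed intensity, all large $n$).** *For every bounded $S$ we have $M_n(S)/r_n\to\infty$ as $n\to\infty$.*

*Proof.* Suppose not. By (4) there are $k\to\infty$ and bandwidths $h$ with $\varepsilon=\varepsilon_k(S,h)=O(r_k)$. By (8), $h\to0$ and $\ln A\ge c\ln k$.

First, $1/S$ is integrable near zero. Indeed, fix one such pair $(k,h)$ with $h\le1$. The function $t\mapsto\mathsf E|S_k(t)|$ is continuous, because translations are continuous in $L_1$. It is positive at $t=0$, because $K$ is even and $S$ is positive. The expected relative error at $t$ is at least $\mathsf E|S_k(t)|/S(t)-1$, and its integral is finite.

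Next, (9) and the Cauchy–Schwarz inequality give

$$\int_{hy/2}^{hy}\frac{dt}S\ge chy^{1-m}A^m,\qquad1\le y\le A/4.$$

Sum this over $y=1,2,4,\ldots\le\sqrt A$, and note that $h\sqrt A\le\sqrt h$. Using (8) and (3), we find

$$\int_0^{\sqrt h}\frac{dt}S\ge chA^m(\ln k)^{\mathbf 1\{m=1\}}\ge c\Big(\frac{r_k}\varepsilon\Big)^{2+3\theta}.$$

The left side tends to zero and the right side does not, a contradiction. ∎

If $S$ is bounded away from zero near an end, then (9) with $y=1$ keeps $A$ bounded, and (8) gives $\liminf n^{1/3}M_n(S)>0$. This is the familiar boundary effect. Section 3 shows that this conclusion fails for some other intensities. For non-negative kernels, however, the rate $n^{-1/3}$ always returns.

**Theorem 3 (a fixed intensity, infinitely many $n$).** *Let $K$ be non-negative and Lipschitz on the line, with $K(0)>0$. There is $\gamma>0$, depending only on $K$, such that for every bounded $S$*

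$$M_n(S)\ge\gamma n^{-1/3}\qquad\text{for infinitely many }n .$$

*Proof.* In this proof all constants depend only on $K$. Write $f_h=K_h*S$. Choose $a\in(0,1/2]$ and $\kappa>0$ such that $K\ge\kappa$ on $[-2a,2a]$.

*Step 1.* We show that if $h\le1$ and $B(h)\le ah/2$, then on $[0,1]$

$$p_h\le Chf_h,\qquad|(\ln f_h)'|\le C/h. \tag{10}$$

Let $\mu(t)=\int_{t-ah}^{t+ah}S$. Then $f_h\ge\kappa\mu(t)/h$ on $[t-ah,t+ah]$. Also $S\ge f_h/2$ on $[0,1]$ outside a set of measure at most $B(h)$.

If $t,t'\in[0,1]$ and $|t-t'|\le ah$, the two windows have a common part of length at least $ah$ inside $[0,1]$. Hence $\mu(t')\ge a\kappa\mu(t)/4$. A bounded number of such steps gives $p_h(t)\le C\mu(t)\le Chf_h(t)$. Since $|f_h'|\le Cp_h/h^2$, (10) follows.

*Step 2.* Let $h'\le h\le1$ and $B(h),B(h')\le\eta h'$, where $\eta$ is small. We show that

$$|\ln f_h-\ln f_{h'}|\le C\sqrt\eta\quad\text{everywhere on }[0,1]. \tag{11}$$

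Denote the left side by $d$. The inequality $\min(1,|\ln z|)\le2|z-1|$, applied to $f_h/S$ and $f_{h'}/S$, gives $\int_0^1\min(1,d)\le4\eta h'$. By (10), $d$ is Lipschitz with constant $C/h'$. So this integral is at least $ch'\min(1,\sup d)^2$, which proves (11).

*Step 3.* Suppose that $M_n(S)<\gamma n^{-1/3}$ for all large $n$. For small $s>0$ take $n=\lceil s^{-3}\rceil$. If $\gamma$ is small, (4) and Lemma 1 provide a bandwidth $h(s)$ such that

$$h(s)\ge s,\qquad B(h(s))\le3\gamma s,\qquad h(s)\to0\ \text{ as }s\to0 .$$

Let $3\gamma\le\eta^2$. For a small $s$ put $h_3=h(s)$, $h_2=h(h_3/\eta)$ and $h_1=h(h_2/\eta)$. All three are small, and

$$h_3\le\eta h_2,\quad h_2\le\eta h_1,\quad B(h_3),B(h_2)\le\eta h_3,\quad B(h_1)\le\eta h_2 .$$

Put $g=f_{h_1}(0)>0$. By (10) and (11), each of $f_{h_1},f_{h_2},f_{h_3}$ equals $g(1+O(\sqrt\eta))$ on $[0,2h_2]$. In particular,

$$I:=\int_0^\infty K_{h_2}(t)f_{h_3}(t)\,dt=g\big(\tfrac12+O(\sqrt\eta)\big).$$

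On the other hand, $I=\int S\Phi$ with $\Phi=K_{h_3}*(K_{h_2}1_+)$. The difference $\Phi-K_{h_2}$ is $O(1/h_2)$ on $[0,h_3]$, is $O(h_3/h_2^2)$ on $[h_3,2h_2]$, and vanishes beyond $2h_2$. By (10), $\int_0^{h_3}S\le Ch_3g$ and $\int_0^{2h_2}S\le Ch_2g$. Therefore

$$I=f_{h_2}(0)+O(\eta g)=g(1+O(\sqrt\eta)).$$

For $\eta$ small enough, depending only on $K$, the two values of $I$ are incompatible. ∎

## 3. Examples

The exponent in Theorem 3 is attained by $S\equiv1$. In that case $B(h)\le Ch$ and the noise is $O((nh)^{-1/2})$, so $M_n(S)\le Cn^{-1/3}$.

To show that Theorems 1 and 2 are sharp, we use the twicing kernels [11]. Let $K_1$ be an even bounded probability density on $[-1/m,1/m]$, and put

$$K=\sum_{j=1}^m(-1)^{j-1}\binom mjK_1^{*j},\qquad\text{so that}\quad1-\hat K=(1-\hat K_1)^m. \tag{12}$$

This kernel satisfies our assumptions with $\nu=2m$. The case $m=1$ covers all non-negative kernels of Section 1, including the Epanechnikov kernel.

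**Theorem 4 (sharpness).** *Let $K$ have the form (12).*

*(a) For every $H>1$ there is $C$ such that, for all large $n$, some positive $C^\infty$ density $S\le H$ on $[0,1]$ has $M_n(S)\le C\rho_n$.*

*(b) For every sequence $a_n\to\infty$ there is a bounded $S$ with $\liminf M_n(S)/(a_nr_n)=0$.*

*Proof.* *Positivity of $U$.* Let $R_1$ and $U_1$ correspond to $K_1$. The construction in Lemma 2 gives $R=R_1^{*m}$.

Suppose that a locally bounded function $W$ satisfies $W=K_1*W$ on $(0,\infty)$, and is non-negative for $x<0$ and for large $x$. Then $W\ge0$ on $(0,\infty)$, by optional stopping for the random walk with step density $K_1$ on leaving a long interval $(0,X)$. Apply this first to $U_1$, and then to $U_1(\cdot+z)-U_1$ with $z>0$. It follows that $U_1$ is non-decreasing, so $R_1\ge\delta$ and $R\ge\delta$. Hence $U\ge1$ on $[0,\infty)$, and $U(x)\asymp(1+x)^m$ there.

*The boundary profile.* For $A\ge8$ put

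$$V_A=1+\chi_A\,(c_1A^{-m}U-1),$$

where $c_1>0$ is so small that $V_A\le1$ for all such $A$. This function vanishes for $x<0$ and equals 1 for $x\ge2A$. For $x\ge0$,

$$V_A(x)\asymp\min\{1,((1+x)/A)^m\}.$$

By (6) and (7), on $(0,\infty)$ the function $V_A-K*V_A$ vanishes outside $[A-1,2A+1]$, and on that interval it is $O(A^{-\nu})$.

Let $\lambda_0$ be smooth and positive on $[0,1]$, and constant on $[0,\tau]$ and on $[1-\tau,1]$, where $\tau\le1/2$. For $3Ah\le\tau$ define

$$\lambda(t)=\lambda_0(t)\,V_A(t/h)\,V_A((1-t)/h),\qquad S=\lambda\Big/\!\int_0^1\lambda .$$

Constants may now depend on $\lambda_0$. The two boundary layers contribute $O(hA^{1-\nu})$ to $B(h)$. The rest of the interval contributes $O(h^\nu)$, which is also $O(hA^{1-\nu})$.

Inside $[0,1]$ the function $S$ changes by a bounded factor over distances up to $h$. So the variance of $S_k(t)$ is at most $CS(t)/(kh)$. Also $\mathsf E[N^{-1/2};N\ge1]\le\sqrt{2/n}$. With the constant bandwidth $h$, the MRAE is therefore at most

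$$e^{-n}+ChA^{1-\nu}+C(nh)^{-1/2}(1+I_{m/2}),\qquad I_s=h\int_0^A\Big(\frac A{1+x}\Big)^sdx .$$

Here $I_s\asymp hA$ for $s<1$, $I_1\asymp hA\ln A$, and $I_s\asymp hA^s$ for $s>1$.

For a target error $\varepsilon$ and a small constant $c_2$, choose

$$h=\frac1{n\varepsilon^2},\qquad A=c_2\Big(\frac h\varepsilon\Big)^{1/(\nu-1)} .$$

In both applications below $A\to\infty$, and the MRAE is at most

$$e^{-n}+C\varepsilon(1+I_{m/2}). \tag{13}$$

*Continuity.* Let $\mathcal X$ be the set of functions $0<\lambda\le1$ on $[0,1]$ with $1/\lambda\in L_1$. With the distance $\|1/\lambda-1/\lambda'\|_1$ it is a complete metric space, and this distance dominates $\|\lambda-\lambda'\|_1$.

For fixed $n$ and a constant bandwidth $h$, the MRAE is continuous on $\mathcal X$. Indeed, $|S_N|\le\|K\|_\infty/h$. So the loss $\int|S_N/S-1|$ is bounded and is Lipschitz in $1/S\in L_1$, uniformly in the data. Moreover, the laws of two processes differ by at most $n\|S-S'\|_1$ in total variation.

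*Part (a).* Take $\lambda_0\equiv1$ and $\varepsilon=\rho_n$. For $m=1$ we have $hA=c_2$. For $m\ge2$, (3) gives

$$h^2A^m=c_2^m(\ln n)^{-2\cdot\mathbf 1\{m=2\}},$$

so $hA\to0$. In every case $I_{m/2}$ is bounded, and (13) is $O(\rho_n)$. If $c_2$ is small, then $S\le(1-4hA)^{-1}<H$. Finally, $\lambda$ is continuous and positive on $[0,1]$, so by continuity of the MRAE it can be replaced by a smooth uniform approximation.

*Part (b).* Let $O_j$ be the set of $\lambda\in\mathcal X$ for which some $n\ge j$ and some constant bandwidth give an MRAE below $a_nr_n/j$. This set is open.

To see that it is dense, note that functions $\lambda_0\le1$ of the kind used above are dense in $\mathcal X$. Fix one of them and take $\varepsilon=b_nr_n$, where $b_n\to\infty$, $b_n\le\ln n$ and $b_n=o(a_n)$. By (3),

$$I_m\le Cb_n^{-2-3\theta}\to0 .$$

Consequently $hA\to0$, $I_{m/2}\to0$, and $\|1/\lambda-1/\lambda_0\|_1\le CI_m\to0$. The bound (13) is $O(b_nr_n)=o(a_nr_n)$, so $\lambda\in O_j$ for large $n$.

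By Baire's theorem the sets $O_j$ have a common element. Its normalization is the required $S$. ∎

Part (b) shows that in Theorem 3 "infinitely many $n$" cannot be replaced by "all large $n$".

## 4. Conclusion

For the estimator of [1], the relative error does not follow the pointwise rate $n^{-\nu/(2\nu+1)}$ once $\nu\ge4$. For the kernels considered, the exponent stays below $5/11$ for uniformly bounded intensities chosen for each $n$, and below $3/7$ for a fixed bounded intensity. With the Epanechnikov kernel used in [1], a fixed bounded intensity can come arbitrarily close to the rate $n^{-2/5}(\ln n)^{1/5}$ along a subsequence. It cannot attain that rate, and it cannot improve on $n^{-1/3}$ for all large $n$.

The obstruction lies at the ends of the interval, and our bounds do not apply to boundary-corrected estimators such as those of [12]. We have also not treated bandwidths that depend on the positions of the points. Two questions remain open: whether Theorem 3 holds for kernels that change sign, and what the exact rates are when the function $U$ is not positive.
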